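# Safe Online Exp-Concave Optimization with Multi-Point Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exp-concave costs allow logarithmic regret when the feasible set is known. We show that this remains true when the set is defined by an unknown convex Lipschitz constraint that may never be violated. The player chooses $5(d+1)$ points per round and observes only the cost and constraint values at those points. Neither function needs to be smooth or strongly convex. Our algorithm plays only feasible points and has expected regret $O((1/\alpha+\chi GD)\,d\log T)$, where $\chi$ is a condition number of the constraint. This is the bound of the online Newton step with $GD$ replaced by $\chi GD$. We also show that linear dependence on $\chi$ is necessary, and that methods which certify each iterate from the previous one suffer $\Omega(T^{1/3})$ regret.

## 1 Introduction

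In online convex optimization (OCO), a player repeatedly chooses an action and pays a convex cost (Zinkevich, 2003). The costs in portfolio selection, least squares and logistic regression are $\alpha$-exp-concave. For such costs, the online Newton step has regret $O((1/\alpha+GD)d\log T)$, where $G$ bounds the gradients and $D$ the diameter (Hazan et al., 2007). That method needs to know the feasible set.

Hutchinson and Alizadeh (2024b) study an unknown constraint $g(x)\le0$ that is observed only through its values at the played points, all of which must be feasible. With $d+1$ points per round, they obtain $O(d\sqrt T)$ regret for smooth convex costs and a smooth, strongly convex constraint. We seek the analog for exp-concave costs and a constraint that is only convex and $H$-Lipschitz, such as the maximum of many unknown constraints.

Their proof does not extend to this setting. It places the feasible set between two balls of comparable curvature, so the played iterate can always move a fixed fraction of the way toward a low-regret iterate. Under a Lipschitz constraint, an observation at $x$ certifies only a ball of radius $|g(x)|/H$. Logarithmic regret can require an average slack of $O(\log T/T)$, and the iterate is then nearly immobile. Proposition 5 turns this obstacle into an $\Omega(T^{1/3})$ lower bound.

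Our algorithm, Probe-Frame Exponential Weights (PF-EW), uses multi-point feedback in a second way. It spreads $2d$ *probes* over the vertices of a cross-polytope, whose hull is then certified by convexity. The player can move freely inside this frame. Playing the probes, moving the frame and rebuilding it all incur regret, and we show that a negative term in the analysis pays for each of these costs. The result is zero violation and expected regret
$$O\big((1/\alpha+\chi GD)\,d\log T\big),\qquad \chi=HD/\epsilon,$$
where $\epsilon$ is the slack at a known safe point. To our knowledge, no $o(\sqrt T)$ bound was previously known for exp-concave costs under an unknown nonsmooth constraint with zero violation, even with first-order feedback.

### 1.1 Related Work

For unknown linear constraints with noisy feedback, Chaudhary and Kalathil (2022) prove $\tilde O(T^{2/3})$ regret. Hutchinson et al. (2024) and Sridharan and Yoo (2024) improve this to $\tilde O(\sqrt T)$. Hutchinson and Alizadeh (2024a,b) treat smooth, strongly convex constraints with exact feedback.

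The closest work on general convex constraints is Hutchinson and Alizadeh (2025), which has a data-dependent refinement by Zhang (2026). It uses constraint subgradients to obtain zero violation and regret $\sqrt T$ times a power of the constraint's condition number. Yu et al. (2026) obtain logarithmic regret for strongly convex costs, but allow cumulative violation.

Projection-free methods also limit access to the feasible set. Mhammedi and Gatmiry (2023) obtain logarithmic regret for exp-concave costs without generalized projections. Mhammedi (2024) obtains $\tilde O(\sqrt{dT})$ regret, plus an additive conditioning term, from a separation oracle. These methods may examine infeasible points, which our player cannot do.

We use several known ideas:

- Continuous exponential weights are due to Cover (1991) and Hazan et al. (2007).
- Cutting near a centroid follows Bertsimas and Vempala (2004).
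- Randomly shifted finite differences follow Lee et al. (2018).
- Scaling toward a safe point and trailing an optimistic iterate come from the safe OCO papers above.
- Paying for restarts with negative regret appears in Bubeck et al. (2017).
- Our offset update resembles the stop and play operators of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989).

## 2 Preliminaries

### 2.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$. A function $f$ is *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave. We use the following standard facts (Lovász and Vempala, 2007, Section 5).

**Fact 1.** *A nonconstant affine function of a random vector with a log-concave density has a log-concave density. If a real random variable $\xi$ has a log-concave density, mean $0$ and variance $1$, then its density is at most $1$, $\Pr(\xi\ge0)\ge1/e$, and $\Pr(|\xi|>s)\le e^{1-s}$ for all $s\ge0$.*

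### 2.2 Problem Setup

The player knows a horizon $T\ge2$ and a compact convex set $\mathcal X\subseteq\mathbb R^d$. An unknown function $g$ defines the feasible set $\mathcal Y=\{x\in\mathcal X:g(x)\le0\}$. In round $t$:

1. The adversary, knowing all earlier rounds, chooses $f_t$.
2. The player chooses $x_{t,1},\dots,x_{t,k}\in\mathcal X$, possibly at random.
3. The player observes $f_t$ and $g$ at these points.

A player is *safe* if, on every instance satisfying the assumptions below, all its actions lie in $\mathcal Y$ almost surely. With $x_*$ minimizing $\sum_tf_t$ over $\mathcal Y$, the regret is
$$R_T=\frac1k\sum_{t=1}^T\sum_{i=1}^kf_t(x_{t,i})-\sum_{t=1}^Tf_t(x_*).$$

This protocol differs from that of Hutchinson and Alizadeh (2024b) in two respects. Our algorithm uses $k=5(d+1)$ points rather than $d+1$. Also, as is usual for randomized players, the adversary does not see the current round's random choices. Our safety guarantee does not need this restriction.

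### 2.3 Assumptions

The player knows all the constants below.

**Assumption 1 (Action set).** $\mathcal X$ has diameter at most $D$ and contains $r\mathbb B$ for some $r>0$.

**Assumption 2 (Constraint).** $g$ is convex and $H$-Lipschitz on $\mathcal X$, and $g(0)\le-\epsilon<0$.

**Assumption 3 (Costs).** Each $f_t$ is convex and $G$-Lipschitz on $\mathcal X$.

**Assumption 4 (Exp-concavity).** Each $f_t$ is $\alpha$-exp-concave on $\mathcal X$.

Increasing $H$ if necessary, we assume $\chi=HD/\epsilon\ge1$.

## 3 Proposed Algorithm

PF-EW runs in phases. It takes a step size $\eta\le1/(2700\chi GD)$ and sets
$$\gamma=\frac{\eta}{720},\qquad\theta=\frac1{9\chi},\qquad\tau=\frac1T\min\Big\{\frac1{8\chi},\frac rD\Big\}.$$
We have not optimized the constants. Section 3.1 defines clusters and the quantities $\phi_t,\bar v_t,\Delta_t$. Section 3.2 defines the sets $Z$ and $E$. The proofs for this section are in Appendix A.

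> **Algorithm 1: PF-EW**
>
> Set $\mathcal Y^o=\mathcal X$ and $\Phi\equiv0$. Run the following phase repeatedly, stopping after round $T$.
>
> 1. Let $m$ and $\Sigma$ be the mean and covariance of the density $q\propto e^{-\gamma\Phi}$ on $\mathcal Y^o$. Form $Z=\{\pm z_1,\dots,\pm z_d\}$ and $E$ by (2). Set $S=0$ and $A=0$. For the first round $t$ of the phase, set $c_t=\bar c_t=m$, $y_t=0$ and $h_t=1$.
> 2. *(Regular round.)* Draw $J$ uniformly from $\{1,\dots,d\}$ and put $(\zeta_0,\zeta_1,\zeta_2)=(y_t,z_J,-z_J)$. Play the $2d$ probes $(1-h_t)(\bar c_t+z)$, $z\in Z$, with the two probes for $\pm z_J$ played twice. Also play a cluster at $(1-h_t)(\bar c_t+\zeta_j)$ for $j=0,1,2$.
> 3. Add $\phi_t$ to $\Phi$, add $\bar v_t$ to $S$, and add $\Delta_t+10\eta\|\bar v_t\|_\Sigma^2$ to $A$.
> 4. Let $y_{t+1}$ be the $\|\cdot\|_{\Sigma^{-1}}$-projection of $y_t-\eta\Sigma\bar v_t$ onto $E$. Put $o_t=y_t-\eta\Sigma\bar v_t-y_{t+1}$ and $c_{t+1}=c_t+o_t/10$.
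> 5. Put $\bar c_{t+1}=(1-\theta)\bar c_t+\theta c_{t+1}$. Let $h_{t+1}$ be $(1-\theta)h_t+\|c_{t+1}-c_t\|/D$, clipped to $[1/T,1]$.
> 6. *(Cut round.)* If some probe $x=(1-h_t)(\bar c_t+z)$ had $g(x)>-\epsilon h_t/2$, spend the next round playing five copies of one cluster at $x$. With $s$ the resulting gradient estimate for $g$, intersect $\mathcal Y^o$ with $\{u:\langle s,u-\bar c_t-z\rangle\le0\}$ and end the phase.
> 7. Otherwise, end the phase if $\eta\|S\|_\Sigma\ge1$ or $\eta A\ge1$. If neither holds, return to step 2.

### 3.1 Gradient Estimation

Put $\delta=\tau D/(2\sqrt d)$ and $\delta'=\tau\delta/(3dT^2)$. A *cluster* at $x$ consists of a base point $\hat x$, drawn uniformly from $x+[-\delta,\delta]^d$, and the $d$ points $\hat x+\delta'e_i$. It lies within distance $\tau D$ of $x$.

For a $\Lambda$-Lipschitz function $F$, the gradient estimate is the vector with coordinates $(F(\hat x+\delta'e_i)-F(\hat x))/\delta'$, projected onto $\Lambda\mathbb B$. We call it *accurate* if $\nabla F(\hat x)$ exists and lies within $\tau\Lambda$ of it.

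**Proposition 1 (Gradient estimates).** *Let $F$ be convex and $\Lambda$-Lipschitz on $x+\tau D\mathbb B$, and fixed before the cluster is drawn. The estimate is accurate with probability at least $1-1/(3T^2)$.*

Let $\mathcal E$ be the event that all estimates used by the algorithm are accurate. There are at most $3T$ of them, so $\Pr(\mathcal E)\ge1-1/T$.

A regular round gives three base points $\hat x_j$ and three gradient estimates $v_j$ for $f_t$. Define $\ell_j(u)=f_t(\hat x_j)+\langle v_j,u-\hat x_j\rangle$. With weights $(w_0,w_1,w_2)=(\frac15,\frac25,\frac25)$, put
$$\bar\ell_t=\sum_jw_j\ell_j,\qquad \bar v_t=\sum_jw_jv_j,\qquad \bar f_t=\sum_jw_jf_t(\hat x_j),\qquad\Delta_t=\sum_jw_j\|v_j-\bar v_t\|_\Sigma .$$
The surrogate cost is the convex function
$$\phi_t=\bar\ell_t+\frac14\sum_jw_j|\ell_j-\bar\ell_t|+5\eta(\bar\ell_t-\bar f_t)^2.\tag{1}$$
Its last term comes from exp-concavity. Its middle term records how much $f_t$ bends across the frame. Bending makes the probes expensive, but it also makes a typical comparator expensive.

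### 3.2 Optimistic and Pessimistic Action Sets

Let $b_1,\dots,b_d$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\sigma_i^2$. Define
$$z_i=\frac{\sigma_ib_i}{100},\qquad E=\Big\{y:\|\Sigma^{-1}y\|\le\frac1{100D}\Big\}.\tag{2}$$
The *pessimistic set* is the convex hull of the probes, $\mathcal Y_t^p=(1-h_t)(\bar c_t+\operatorname{conv}Z)$.

The offset $y_t$ moves within $E$, and the center $c_t$ moves only when the offset overflows. The played center $\bar c_t$ trails $c_t$, while $h_t$ supplies the slack needed for that motion.

The axes of $E$ are proportional to $\sigma_i^2$ rather than $\sigma_i$. With this choice, $E$ fits inside the frame, and each overflow produces negative regret proportional to its *Euclidean* length. That is the length for which a Lipschitz constraint charges.

The *optimistic set* $\mathcal Y^o$ is cut whenever a probe has too little slack. The probe itself is still feasible at that time.

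**Proposition 2.** *On $\mathcal E$, every cut has $s\ne0$, and $\mathcal Y\subseteq\mathcal Y^o$ at all times.*

### 3.3 Validity and Safety Guarantee

The *core* of a phase is $\mathcal C=\{x:\|x-m\|_{\Sigma^{-1}}\le1/9\}$. The next two statements hold for every outcome of the random choices.

**Proposition 3 (Validity).** *In every phase, $q$ is a log-concave density with $\Sigma\succ0$, and:*

1. *Every halfspace whose boundary meets $\mathcal C$ has $q$-mass in $[1/4,3/4]$. In particular, $\mathcal C\subseteq\mathcal Y^o\subseteq\mathcal X$.*
2. *$E\subseteq\operatorname{conv}Z$.*
3. *In every regular round, $c_t+\operatorname{conv}Z$ and $\bar c_t+\operatorname{conv}Z$ lie in $\mathcal C$, and $\|c_t-\bar c_t\|\le Dh_t$.*

**Proposition 4 (Safety).** *In every regular round, $g\le-\epsilon h_t/4$ on $\mathcal Y_t^p$. Every point played by PF-EW lies in $\mathcal Y$.*

## 4 Regret Analysis

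**Theorem 1.** *Let Assumptions 1–4 hold, and take $\eta=\min\{\alpha/40,\ 1/(2700\chi GD)\}$. Then PF-EW never violates the constraint, and*
$$\mathbb E R_T\le\frac{720\,d\ln(\chi T)}\eta+33\chi GD.$$
*In particular, $\mathbb ER_T=O((1/\alpha+\chi GD)\,d\log T)$.*

*Without Assumption 4, any $\eta\le1/(2700\chi GD)$ gives safety and the displayed bound plus $5\eta G^2D^2T$. A suitable $\eta$ then gives*
$$\mathbb ER_T=O\big(GD\sqrt{dT\log T}+\chi GD\,d\log T\big).$$

**Proof sketch.** Let $W$ and $W^+$ be the values of $\int_{\mathcal Y^o}e^{-\gamma\Phi}$ at the start and end of a phase, and put
$$M=-\frac1\gamma\ln\frac{W^+}W.$$
These quantities telescope. Their sum exceeds the comparator's cost by at most about $d\ln(\chi T)/\gamma$. It therefore suffices to show that the player pays essentially at most $M$ in each completed phase.

Safety creates three costs. The probes cost $\Delta_t/100$ per round, which the middle term of (1) pays for. Moving the center a distance $P$ costs $O(\chi GP)$, which the overflow pays for. Starting a new frame costs $O(\chi GD)$, and each of the three ways to end a phase yields a gain of order $1/\eta$. No bound on the number of phases is needed. The full proof is in Appendix B.

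### 4.1 Supporting Lemmas

Fix a phase with $n$ regular rounds. Sums over $t$ in this subsection run over those rounds, and $S$ and $A$ take their final values. Put $P=\sum_t\|c_{t+1}-c_t\|$. The first lemma bounds both the gain from moving the center and the slack that this motion requires.

**Lemma 1.** *We have $\sum_th_t\le n/T+9\chi(1+P/D)$, and*
$$\sum_t\Big\langle\bar v_t,c_t+\frac{y_t}5-m\Big\rangle\le\frac\eta{10}\sum_t\|\bar v_t\|_\Sigma^2-\frac\eta{20}\|S\|_\Sigma^2-\frac P{100\eta D}.$$

The second lemma relates the surrogate to the comparator's cost and to the player's. Put $\iota=0$ if Assumption 4 holds and $\eta\le\alpha/40$. Otherwise put $\iota=5\eta G^2D^2$.

**Lemma 2.** *On $\mathcal E$, every regular round satisfies $\phi_t\le f_t+2\tau GD+\iota$ on $\mathcal X$, and*
$$\bar f_t\le\bar\ell_t(m)+\Big\langle\bar v_t,c_t+\frac{y_t}5-m\Big\rangle+\frac{\Delta_t}{100}+3GDh_t.$$

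The third lemma bounds the progress of the potential. Let $I=1$ if the phase has a cut round, and $I=0$ otherwise.

**Lemma 3.** *On $\mathcal E$,*
$$M\ge\sum_t\bar\ell_t(m)-\frac\eta{40}\|S\|_\Sigma^2+\frac A{48}+\frac{60}\eta I.$$

## 5 Lower Bounds

All costs in this section are chosen obliviously. The proofs are in Appendix C.

### 5.1 Impact of unknown constraints

Part (a) below is the classical regression lower bound (see Vovk, 2001), stated in our normalization. Part (b) is caused by the safety requirement. It shows that $\chi$ must appear linearly and must multiply a power of the dimension.

**Theorem 2.** *Let the number $k$ of points per round be arbitrary.*

*(a) Take $G=1$, $D=2$, $\chi=1$ and $\alpha\le1/4$. For every player, some instance has*
$$\mathbb ER_T\ge\frac d{16\alpha}\ln\Big(1+\frac{8\alpha^2\lfloor T/d\rfloor}{\pi^2d}\Big).$$

*(b) Let $d\ge2$, let $B$ be a positive integer, and let $T\ge dB$. Take $G=4$, $D=H=3$, $\alpha=2/25$ and $\epsilon=1/B$, so that $\chi=9B$. For every safe player, some instance has*
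$$\mathbb ER_T\ge\frac{\chi}{576}\sqrt{\frac{d-1}{\ln(kdB+1)}}.$$

### 5.2 Impact of clustered feedback

Call a player *$C$-local* if its actions in round $t$ lie within $1/T$ of an iterate $x_t\in\mathcal X$, chosen before that round's feedback, and
$$\|x_{t+1}-x_t\|\le C\big(|g(x_t)|+|g(x_{t+1})|\big).$$
When $H\ge1$, a method that plays one small cluster and keeps its next iterate in the ball certified by the current one is $1$-local. This is the direct Lipschitz counterpart of the restrained step of Hutchinson and Alizadeh (2024b).

**Proposition 5.** *Take $d=2$ and the parameters of Theorem 2(b) with $B=1$. For every $C\ge1$ and every $C$-local player, some instance has $\mathbb ER_T\ge\lfloor T^{1/3}\rfloor/(4C)-4$.*

## 6 Conclusion

With $O(d)$ function values per round, an unknown convex constraint can always be satisfied while retaining $O(d\log T)$ regret on exp-concave costs. For fixed $\alpha,G,D,\chi$ and $T\ge d^3$, this order is optimal.

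The exact price of safety remains open. Our upper bound contains $\chi d\log T$, while our lower bound contains $\chi\sqrt d$ up to a logarithm. We have also assumed exact moments of one explicit log-concave density per phase, and have not analyzed their approximation by sampling.

## Appendix A. Proofs from Section 3

Proposition 2 is proved last because it uses Proposition 4.

### A.1 Proof of Proposition 1

A convex function is differentiable almost everywhere, so $\nabla F(\hat x)$ exists almost surely. Fix every coordinate of $\hat x-x$ except the $i$th. Let $\psi(a)$ be the value of $F$ when that coordinate equals $a$. By convexity, for almost every $a$,
$$0\le\frac{\psi(a+\delta')-\psi(a)}{\delta'}-\psi'(a)\le\psi'(a+\delta')-\psi'(a).$$
The average of the right side over $a\in[-\delta,\delta]$ is
$$\frac1{2\delta}\Big(\int_\delta^{\delta+\delta'}\psi'-\int_{-\delta}^{-\delta+\delta'}\psi'\Big)\le\frac{\Lambda\delta'}\delta.$$
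Summing over coordinates bounds the expected error by $d\Lambda\delta'/\delta=\tau\Lambda/(3T^2)$. Projection onto $\Lambda\mathbb B$ cannot increase the error. Markov's inequality finishes the proof. ∎

### A.2 Proof of Proposition 3

Suppose that $\mathcal Y^o$ is compact, convex and of positive volume at the start of a phase, as it is initially. Since $\Phi$ is finite and convex, $q$ is log-concave and $\Sigma\succ0$. Moreover,
$$\sum_i\sigma_i^2=\mathbb E_q\|u-m\|^2\le D^2.\tag{3}$$

*Part 1.* Let $x\in\mathcal C$ and $s\ne0$. The variable $\langle s,u-m\rangle/\|s\|_\Sigma$, with $u\sim q$, satisfies Fact 1. Also $|\langle s,x-m\rangle|/\|s\|_\Sigma\le1/9$. Each side of the hyperplane through $x$ with normal $s$ therefore has mass at least $1/e-1/9>1/4$. A point outside $\mathcal Y^o$ lies on the boundary of a halfspace of mass zero, so $\mathcal C\subseteq\mathcal Y^o$.

*Part 2.* For $y\in E$, Cauchy–Schwarz and (3) give
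$$\sum_i\frac{100|\langle y,b_i\rangle|}{\sigma_i}\le100\Big(\sum_i\sigma_i^2\Big)^{1/2}\|\Sigma^{-1}y\|\le1.$$
Thus $y\in\operatorname{conv}Z$. Note that every point of $\operatorname{conv}Z$ has $\Sigma^{-1}$-norm at most $1/100$.

*Part 3.* Let $S_t$ be the value of $S$ before round $t$. Summing step 4 over the earlier rounds of the phase gives
$$c_t-m=\tfrac1{10}(-\eta\Sigma S_t-y_t).\tag{4}$$
Since the phase has not ended, $\eta\|S_t\|_\Sigma<1$, and hence $\|c_t-m\|_{\Sigma^{-1}}\le0.101$. The same holds for $\bar c_t$, which is a convex combination of the centers so far. Adding a point of $\operatorname{conv}Z$ gives norm at most $0.111<1/9$.

The bound $\|c_t-\bar c_t\|\le Dh_t$ holds in the first round. If it holds at $t$ and the phase has another regular round, then
$$\|c_{t+1}-\bar c_{t+1}\|=(1-\theta)\|c_{t+1}-\bar c_t\|\le(1-\theta)Dh_t+\|c_{t+1}-c_t\|.$$
The left side is also at most $D$, because both points lie in $\mathcal X$. It is therefore at most $Dh_{t+1}$.

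Finally, a cut either has $s=0$ and removes nothing, or passes through a point of $\mathcal C$. By part 1 it leaves positive volume, so the argument applies to the next phase. ∎

### A.3 Proof of Proposition 4

By convexity, it suffices to prove $g\le-\epsilon h_t/4$ at the probes. In the first round of a phase, all probes equal $0$ and the claim holds.

Suppose that $t$ and $t+1$ are regular rounds of the same phase, and fix $z\in Z$. The function
$$h\mapsto g\big((1-h)(\bar c_t+z)\big)+\epsilon h/2$$
is convex. It is nonpositive at $h=h_t$, since no cut was triggered, and at $h=1$. So with $h^*=\max\{h_t,h_{t+1}\}$, the point $x^\circ=(1-h^*)(\bar c_t+z)$ satisfies $g(x^\circ)\le-\epsilon h_{t+1}/2$.

We have $\theta/(1-\theta)\le1/(8\chi)$ and $h_{t+1}\ge(1-\theta)h_t$. Together with Proposition 3, these give
$$h^*-h_{t+1}\le\frac{h_{t+1}}{8\chi},\qquad\|\bar c_{t+1}-\bar c_t\|=\frac\theta{1-\theta}\|c_{t+1}-\bar c_{t+1}\|\le\frac{Dh_{t+1}}{8\chi}.$$
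Points of $\mathcal X$ have norm at most $D$. The new probe is therefore within $Dh_{t+1}/(4\chi)=\epsilon h_{t+1}/(4H)$ of $x^\circ$, and its constraint value is at most $-\epsilon h_{t+1}/4$.

Since $E\subseteq\operatorname{conv}Z$, every played point lies within $\tau D$ of $\mathcal Y_t^p$, where $t$ is the latest regular round. Such a point lies in $\mathcal X$, because $\tau D\le h_tr$ and $(1-h_t)\mathcal X+h_tr\mathbb B\subseteq\mathcal X$. It is feasible because $H\tau D\le\epsilon h_t/8$. ∎

### A.4 Proof of Proposition 2

Write the probe that triggers the cut as $x=(1-h)p$, where $h=h_t$ and $p=\bar c_t+z$. Let $\hat x$ be the base point of its cluster. On $\mathcal E$, the affine function
$$\ell(u)=g(\hat x)+\langle s,u-\hat x\rangle-\tau HD$$
is at most $g$ on $\mathcal X$. Since $\|x-\hat x\|\le\tau D$ and $\|s\|\le H$,
$$\ell(x)\ge g(x)-3\tau HD>-\frac{\epsilon h}2-\frac{3\epsilon h}8>-\epsilon h.$$
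On the other hand,
$$\ell(x)=(1-h)\ell(p)+h\ell(0)\le(1-h)\ell(p)-\epsilon h.$$
Hence $\ell(p)>0$. Every $u\in\mathcal Y$ has $\ell(u)\le0$, so $\langle s,u-p\rangle<0$. This shows that $s\ne0$ and that the cut retains $\mathcal Y$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Supporting Lemmas

**Proof of Lemma 1.** Step 5 implies
$$h_{t+1}-\tfrac1T\le(1-\theta)\big(h_t-\tfrac1T\big)+\|c_{t+1}-c_t\|/D.$$
The phase starts with $h=1$. Summing the resulting geometric series gives the first claim.

For the second claim, put $V=\sum_t\|\bar v_t\|_\Sigma^2$. By (4),
$$c_t+\frac{y_t}5-m=\tfrac1{10}(-\eta\Sigma S_t+y_t).\tag{5}$$
Expanding $\|S\|_\Sigma^2$ gives
$$\sum_t\langle\bar v_t,-\eta\Sigma S_t\rangle=\frac\eta2\big(V-\|S\|_\Sigma^2\big).\tag{6}$$
The optimality condition of the projection in step 4 is
$$\langle o_t,\Sigma^{-1}y_{t+1}\rangle=\max_{y\in E}\langle o_t,\Sigma^{-1}y\rangle=\frac{\|o_t\|}{100D}.$$
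Taking squared $\Sigma^{-1}$-norms in $y_t-\eta\Sigma\bar v_t=y_{t+1}+o_t$ therefore yields
$$\|y_t\|_{\Sigma^{-1}}^2-2\eta\langle\bar v_t,y_t\rangle+\eta^2\|\bar v_t\|_\Sigma^2\ge\|y_{t+1}\|_{\Sigma^{-1}}^2+\frac{\|o_t\|}{50D}.$$
The first offset is zero, and $\sum_t\|o_t\|=10P$. Summing gives
$$\sum_t\langle\bar v_t,y_t\rangle\le\frac{\eta V}2-\frac P{10\eta D}.\tag{7}$$
Combining (5), (6) and (7) proves the claim. ∎

**Proof of Lemma 2.** Fix $u\in\mathcal X$. Convexity and accuracy give $f_t(u)\ge\ell_j(u)-\tau GD$ for each $j$. Also,
$$\max_j\ell_j-\bar\ell_t\ge\sum_jw_j(\ell_j-\bar\ell_t)_+=\frac12\sum_jw_j|\ell_j-\bar\ell_t|.$$
Consequently,
$$f_t(u)\ge\bar\ell_t(u)+\frac12\sum_jw_j|\ell_j(u)-\bar\ell_t(u)|-\tau GD.\tag{8}$$
Since $|\bar\ell_t(u)-\bar f_t|\le GD$, this proves the first claim when $\iota=5\eta G^2D^2$.

Now suppose that Assumption 4 holds and $a:=40\eta\le\alpha$. Then $e^{-af_t}$ is concave. Put $\xi=\langle\nabla f_t(\hat x_j),u-\hat x_j\rangle$, and note that $|a\xi|<1$. The tangent inequality for $e^{-af_t}$ gives
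$$f_t(u)-f_t(\hat x_j)\ge-\frac1a\ln(1-a\xi)\ge\xi+\frac a4\xi^2.$$
Replacing $\xi$ by $\langle v_j,u-\hat x_j\rangle$ changes the right side by at most $\tau GD(1+20\eta GD)\le2\tau GD$. Averaging over $j$ and applying Jensen's inequality gives
$$f_t(u)\ge\bar\ell_t(u)+10\eta(\bar\ell_t(u)-\bar f_t)^2-2\tau GD.\tag{9}$$
The average of (8) and (9) proves the first claim with $\iota=0$.

For the second claim, Proposition 3 and $\tau\le h_t$ give
$$\|\hat x_j-(c_t+\zeta_j)\|\le\tau D+Dh_t+\|\bar c_t-c_t\|\le3Dh_t.$$
Thus $\bar f_t\le\sum_jw_j\ell_j(c_t+\zeta_j)+3GDh_t$. Because $\sum_jw_j\zeta_j=y_t/5$,
$$\sum_jw_j\ell_j(c_t+\zeta_j)=\bar\ell_t(m)+\Big\langle\bar v_t,c_t+\frac{y_t}5-m\Big\rangle+\sum_jw_j\langle v_j-\bar v_t,\zeta_j\rangle.$$
The last sum is at most $\Delta_t/100$, since $\|\zeta_j\|_{\Sigma^{-1}}\le1/100$. ∎

**Proof of Lemma 3.** By (3), one round increases $\|S\|_\Sigma$ by at most $GD$ and $A$ by at most $3GD$. The stopping rule therefore ensures $\eta\|S\|_\Sigma\le2$ and $\eta A\le2$.

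All expectations in this proof are over $u\sim q$. Let $\ell$ be an affine function such that $\ell(u)$ has standard deviation $\sigma>0$. Fact 1 gives $\Pr(|\ell(u)|>x)\ge1-2x/\sigma$. Integrating over $0\le x\le\sigma/2$ gives
$$\mathbb E\min\{|\ell|,\sigma/2\}\ge\sigma/4,\qquad\mathbb E\min\{\ell^2,\sigma^2/4\}\ge\sigma^2/12.$$
Both bounds also hold when $\sigma=0$.

Apply these truncations to each absolute value and each square in (1). Let $N(u)$ be the sum of the truncated terms over the phase, with their coefficients. Then
$$0\le N\le\frac A8,\qquad\mathbb EN\ge\frac A{24},\qquad\sum_t\phi_t(u)\ge\sum_t\bar\ell_t(m)+\langle S,u-m\rangle+N(u).$$

Let $\mathcal H$ be the halfspace retained by the cut, or $\mathbb R^d$ if there is no cut. Then $W^+/W=\mathbb E[\mathbf 1_{\mathcal H}\,e^{-\gamma\sum_t\phi_t}]$. Hölder's inequality gives
$$M\ge\sum_t\bar\ell_t(m)-\frac1{3\gamma}\Big(\ln\mathbb Ee^{-3\gamma\langle S,u-m\rangle}+\ln\mathbb Ee^{-3\gamma N}+\ln q(\mathcal H)\Big).$$
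We bound the three logarithms in turn.

- A variable $\xi$ as in Fact 1 has $\mathbb E|\xi|^p\le e\,p!$. Hence $\mathbb Ee^{\lambda\xi}\le1+e\sum_{p\ge2}|\lambda|^p\le1+6\lambda^2$ for $|\lambda|\le1/2$. The first logarithm is therefore at most $54\gamma^2\|S\|_\Sigma^2$.
- We have $3\gamma N\le1$, and $e^{-x}\le1-x/2$ on $[0,1]$. The second logarithm is therefore at most $-\gamma A/16$.
- By Propositions 2 and 3, the third is at most $I\ln(3/4)\le-I/4$.

Substituting $\gamma=\eta/720$ proves the lemma. ∎

### B.2 Proof of Theorem 1

Safety is Proposition 4. Let $\bar R_T$ be the regret obtained by replacing the player's average cost with $\bar f_t$ in each regular round.

*Step 1: one phase.* Work on $\mathcal E$. Lemmas 1 and 2 and the definition of $A$ give
$$\sum_t\big(\bar f_t-\bar\ell_t(m)\big)\le\frac A{100}-\frac\eta{20}\|S\|_\Sigma^2+\Big(27\chi G-\frac1{100\eta D}\Big)P+27\chi GD+\frac{3GDn}T.$$
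Our restriction on $\eta$ says that $27\chi GD\le1/(100\eta)$, so the coefficient of $P$ is nonpositive. Using Lemma 3 and $GD\le1/\eta$, we obtain
$$\sum_t\bar f_t+GD\,I-M\le\frac{3GDn}T+27\chi GD-\Big(\frac\eta{40}\|S\|_\Sigma^2+\frac A{100}+\frac{59}\eta I\Big).\tag{10}$$
Every phase except possibly the last has $\eta\|S\|_\Sigma\ge1$, $\eta A\ge1$ or $I=1$. In each case, the parenthesis is at least $1/(100\eta)\ge27\chi GD$.

*Step 2: all phases.* Let $\mathcal T$ be the set of regular rounds. A cut round adds at most $GD$ to the regret. Summing (10) therefore gives
$$\bar R_T\le\sum_{\text{phases}}M-\sum_{t\in\mathcal T}f_t(x_*)+3GD+27\chi GD.$$

Assumption 2 implies $\mathcal X/\chi\subseteq\mathcal Y$. By convexity and Proposition 2, the set
$$\mathcal U=(1-1/T)x_*+\mathcal X/(\chi T)$$
lies in the final optimistic set. It has volume $(\chi T)^{-d}\operatorname{vol}(\mathcal X)$, and its points are within $D/T$ of $x_*$. By Lemma 2, the final $\Phi$ satisfies
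$$\Phi(u)\le\sum_{t\in\mathcal T}f_t(x_*)+\tfrac54GD+\iota T\qquad\text{for all }u\in\mathcal U.$$
The initial potential is $\operatorname{vol}(\mathcal X)$, and the quantities $M$ telescope. Restricting the final integral to $\mathcal U$ shows that, on $\mathcal E$,
$$\bar R_T\le\frac{d\ln(\chi T)}\gamma+\iota T+\Big(27\chi+\frac{17}4\Big)GD.$$
We always have $\bar R_T\le GDT$, so the complement of $\mathcal E$ adds at most $GD$ to $\mathbb E\bar R_T$.

*Step 3: the actual cost.* In a regular round, condition on the past and on $f_t$. Let $F_0$ be the cost at $(1-h_t)(\bar c_t+y_t)$. Let $F_i$ be the sum of the costs at the two probes for $\pm z_i$. Up to an error of $\tau GD$ each, the average played cost and $\bar f_t$ equal
$$\frac{F_0}5+\frac{(d+2)F_J+\sum_{i=1}^dF_i}{5(d+1)}\qquad\text{and}\qquad\frac{F_0+2F_J}5,$$
respectively. Since $J$ is uniform, these have the same conditional expectation. Hence $\mathbb ER_T\le\mathbb E\bar R_T+GD/4$, and
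$$\mathbb ER_T\le\frac{720\,d\ln(\chi T)}\eta+\iota T+33\chi GD.$$

This proves both explicit bounds. For convex costs, take $\eta$ to be the smaller of $12\sqrt{d\ln(\chi T)/T}/(GD)$ and $1/(2700\chi GD)$. The $O(\cdot)$ forms follow because $\ln(\chi T)\le2\ln T$ when $T\ge\chi$, while $R_T\le\chi GD$ when $T<\chi$. ∎

## Appendix C. Proofs from Section 5

Each construction draws its costs at random, independently of the player. Some fixed cost sequence therefore attains the stated bound.

### C.1 Proof of Theorem 2(a)

Take $\mathcal X=\mathbb B$, $g\equiv-1$, $\epsilon=1$ and $H=1/2$. Put $Y=1/(2\alpha)\ge2$. Draw the coordinates of $\mu$ independently from the squared-cosine density on $[-d^{-1/2},d^{-1/2}]$, whose Fisher information is $\pi^2d$.

The rounds cycle through the coordinates. In a round for coordinate $i$, draw $Y_t\in\{-Y,Y\}$ with mean $\mu_i$ and set $f_t(x)=(x_i-Y_t)^2/(4Y)$. This cost is $1$-Lipschitz and $\alpha$-exp-concave. The expected regret of an action $x$ against $\mu$ is $(x_i-\mu_i)^2/(4Y)$.

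Each observation $Y_t$ has Fisher information $1/(Y^2-\mu_i^2)\le2/Y^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the prior information plus the expected sample information. So after $n$ observations of coordinate $i$, every action satisfies
$$\mathbb E(x_i-\mu_i)^2\ge\frac1{2n/Y^2+\pi^2d}.$$
Sum over $i$ and over $0\le n<\lfloor T/d\rfloor$. Bounding the sum over $n$ below by an integral gives the claim. ∎

### C.2 Proof of Theorem 2(b)

Put $n=d-1$ and write $x=(a,z)\in\mathcal X=[-1,1]\times\mathbb B^n$. The constraint is $g(x)=-\epsilon(1-a)$. Set
$$L=\ln(kdB+1),\qquad N=\max\{1,\lfloor n/(64L)\rfloor\}.$$
Then $n/(128L)\le N\le n$.

There are $N$ blocks of $B$ rounds, and all later costs are zero. For block $j$, draw $\xi_j$ uniformly from $\{\pm n^{-1/2}\}^n$ and use the cost
$$\psi\big(1-a-\langle\xi_j,z\rangle\big),\qquad\psi(s)=s+s^2/4.$$
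The argument lies in $[-1,3]$, where $1/2\le\psi'\le5/2$ and $\psi''=1/2$. The cost is therefore $4$-Lipschitz and $(2/25)$-exp-concave.

*The player's cost.* Let $\omega_j$ be the maximum of $0$ and of $\langle\xi_j,z\rangle$ over all points played before block $j$. We claim that, almost surely, all points played up to round $s$ of the block satisfy
$$\langle\xi_j,z\rangle\le\omega_j+s\epsilon(1-a).\tag{11}$$
This holds for $s=0$. For a rational $\omega\ge0$ and $s<B$, consider the constraint
$$g'(x)=g(x)+\big[\langle\xi_j,z\rangle-\omega-s\epsilon(1-a)\big]_+.$$
It is convex and $3$-Lipschitz, with $g'(0)=-\epsilon$.

Run the player under $g$ and under $g'$ with the same randomness. If (11) holds for $s$ and $\omega\ge\omega_j$, the two runs have identical histories so far, and so they choose the same next actions. Safety under $g'$ forces these actions to satisfy $\langle\xi_j,z\rangle\le\omega+(s+1)\epsilon(1-a)$. Only countably many instances are involved, so almost surely this holds for all such $\omega$. Letting $\omega\downarrow\omega_j$ proves (11).

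Since $B\epsilon=1$ and $\psi(s)\ge s$, every action in block $j$ costs at least $-\omega_j$. Given the past, $\omega_j$ is a maximum of at most $kdB+1$ centered sub-Gaussian variables with variance proxy $1/n$. Thus $\mathbb E\omega_j\le\sqrt{2L/n}$. Also $\omega_1=0$. By the choice of $N$, the player's expected total cost is at least $-B\sqrt{N/32}$.

*The comparator's cost.* Put $\Xi=\sum_j\xi_j$ and use the feasible point $(1,z_*)$, where $z_*=\Xi/\|\Xi\|$ and $z_*=0$ if $\Xi=0$. Khintchine's inequality states that a sum of $N$ independent signs has expected absolute value at least $\sqrt{N/2}$. Hence
$$\mathbb E\|\Xi\|\ge\mathbb E\|\Xi\|_1/\sqrt n\ge\sqrt{N/2}.$$
The sum $\sum_j\langle\xi_j,z_*\rangle^2$ is at most the Frobenius norm of the Gram matrix of the $\xi_j$. That norm has expectation at most $\sqrt{N+N^2/n}\le\sqrt{2N}$. The comparator's expected total cost is therefore at most
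$$B\big(-\sqrt{N/2}+\sqrt{2N}/4\big)=-B\sqrt{N/8}.$$

Subtracting gives $\mathbb ER_T\ge B\sqrt{N/32}\ge(B/64)\sqrt{n/L}$, which is the claim because $B=\chi/9$. ∎

### C.3 Proof of Proposition 5

We use random signs held fixed over blocks, as in lower bounds for switching costs (see Altschuler and Talwar, 2018). Take $\mathcal X=[-1,1]^2$ and $g(a,z)=a-1$. Put $K=\lfloor T^{1/3}\rfloor$ and $\omega=1/(2CK)$.

There are $K^2$ blocks of $K$ rounds, followed by zero costs. Block $j$ has cost $\psi(1-a-\omega\xi_jz)$, where $\psi$ is as in C.2 and the $\xi_j$ are independent uniform signs.

Write the iterates as $(a_t,z_t)$. Fix a block with first round $t_0$, and let $Q=\sum_t(1-a_t)$ over that block. Locality gives $|z_t-z_{t_0}|\le2CQ$ throughout the block. The total cost of its iterates is therefore at least
$$Q-\omega K\xi_jz_{t_0}-2C\omega KQ=-\omega K\xi_jz_{t_0}.$$
This has mean zero, because $z_{t_0}$ is independent of $\xi_j$. Replacing iterates by the played actions changes the total cost over all rounds by at most $G=4$.

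By Khintchine's inequality, the feasible point $(1,\operatorname{sign}\sum_j\xi_j)$ has expected total cost at most
$$-\frac{\omega K^2}{\sqrt2}+\frac{\omega^2K^3}4=-\frac K{2\sqrt2\,C}+\frac K{16C^2}\le-\frac K{4C}.$$
Hence $\mathbb ER_T\ge K/(4C)-4$. ∎
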